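# Ties and Uniqueness in $L_q$ $(0<q<1)$ Norm Regularized Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** An $L_q$ norm regularized problem may have several minimizers with the same value but different sparsity. The uniqueness theorems we know of exclude such ties by taking the data to be generic or well conditioned. This paper fixes arbitrary data and an arbitrary penalty parameter, and asks which ties survive a change of the exponent. We prove that, for all but finitely many $q\in(0,1)$, local minimizers with equal values are signed permutations of one another. This holds for every continuously differentiable piecewise linear-quadratic loss, for logistic regression, and for feedforward tanh or sigmoid classifiers. For nonsmooth or constrained piecewise linear-quadratic losses, only the numbers of entries of magnitude $0$ and $1$ can differ. For least squares and logistic regression, the global minimizer is unique for all but finitely many $q$ whenever the entries of the loss gradient at the origin have distinct magnitudes. For least squares we classify the surviving ties completely. In contrast, a quadratic compressive sensing problem can have global minimizers of different sparsity for every $q$.

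## 1 Introduction

This paper concerns the family of problems

$$\min_{x\in\mathbb R^n}\ F_q(x):=f(x)+\lambda\|x\|_q^q,\qquad \|x\|_q^q:=\sum_i|x_i|^q,\tag{1.1}$$

in which the loss $f$ and the parameter $\lambda>0$ are fixed while $q\in(0,1)$ varies. Zhou, Xiu, Wang and Peng [1] analysed all exponents at once. They applied their theory to compressive sensing (CS), logistic regression, the squared hinge support vector machine (SVM), and quadratic CS. The SVM loss is convex, continuously differentiable and piecewise quadratic. The other three losses are

$$f_{cs}=\tfrac12\|Ax-b\|^2,\qquad f_{qcs}=\tfrac1{4m}\sum_{j=1}^m\big(\langle B_jx,x\rangle-b_j\big)^2,$$

$$f_{lr}=\tfrac1m\sum_{j=1}^m\big(\ln(1+e^{\langle a_j,x\rangle})-b_j\langle a_j,x\rangle\big)+\tfrac\mu2\|x\|^2 .$$

The uniqueness obtained in [1] is local, so distant minimizers may still *tie*, that is, have the same value. The scalar proximal operator already shows this. It is two-valued at a threshold [1, Proposition 2.3], but that threshold moves with $q$. We therefore ask: *which ties survive a change of the exponent?*

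### 1.1 Prior arts

We group earlier work by what it requires of the data.

**a) Fixed data.** For the convex case $q=1$ with $f=f_{cs}$, all minimizers share their loss and their penalty, and the minimizer is unique if the columns of $A$ are in general position [2]. For concave penalties, Zhang and Zhang [3] proved uniqueness of a sparse local solution under conditions on the design and the noise. For arbitrary $A$, $b$ and $q\in(0,1)$, Hu, Li, Meng and Yang [4] showed that each sign pattern carries at most one local minimizer. This does not compare the values of different patterns.

**b) Generic data.** For $q=0$, Nikolova [5] proved uniqueness of the global minimizer for generic $A$ and $b$ and suitable $\lambda$. Cox [6] gave an almost sure uniqueness theorem that covers $L_q$ regression with a continuously distributed response. Kamber and Parhi [7] proved uniqueness for almost all targets in a matrix factorization problem that reduces to scalar $L_q$ problems. Generic linear perturbations are also known to make stationary points nondegenerate [8, 9]. These results need not apply to a given data set with discrete features and labels.

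**Table 1.** Results on ties and uniqueness.

| Ref. | Loss | Exponent | Data | Conclusion |
|---|---|---|---|---|
| [5] | $f_{cs}$ | $q=0$ | generic | unique global minimizer |
| [6] | $f_{cs}$ | fixed | random | unique global minimizer a.s. |
| [4] | $f_{cs}$ | fixed | arbitrary | finitely many local minimizers |
| Thm. 4.1 | $f_{cs}$, $f_{lr}$, SVM, networks | all but finitely many | arbitrary | ties are signed permutations |
| Thm. 4.2 | $f_{cs}$, $f_{lr}$ | all but finitely many | distinct $\lvert\nabla_if(0)\rvert$ | no ties |

### 1.2 Contributions

To our knowledge, ties have not been studied as a function of the exponent. There are three contributions.

A. *Rigidity of ties.* Outside a finite set of exponents, the value of a local minimizer determines the multiset of its magnitudes (Theorem 4.1). For nonsmooth losses the magnitudes $0$ and $1$ are excepted. The number of exceptional exponents is bounded independently of the data and of $\lambda$.

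B. *A uniqueness test and a classification.* For $f_{cs}$ and $f_{lr}$, a condition on the single vector $\nabla f(0)$ excludes all surviving ties (Theorem 4.2). For $f_{cs}$, we give a necessary and sufficient condition for a tie (Theorem 4.3).

C. *Sharpness.* Rigidity fails for $f_{qcs}$ at every exponent, and varying $\lambda$ cannot replace varying $q$ (Section 4.4).

If the minimizers did not move with $q$, rigidity would follow from the linear independence of the functions $q\mapsto t^q$. To handle moving minimizers we use Ax's theorem [10]. The dimension count in Lemma 3.1 adapts the one that Bays, Kirby and Wilkie [11] used for generic powers. Their theorem has recently been applied to $\ell_p$ norms in discrete geometry [12]. Our argument rests on the observation that the optimality conditions of (1.1) force *equality* in this count.

### 1.3 Organization

Section 2 introduces the losses and the tools. Section 3 studies magnitudes that depend analytically on $q$. Section 4 contains the main theorems, an application to the algorithms of [1], and examples. Section 5 concludes.

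## 2 Preliminaries

### 2.1 Notation

Let $\nu_t(x):=\#\{i:|x_i|=t\}$. Two vectors are signed permutations of one another exactly when all their counts $\nu_t$ agree. We write $\mathbf e_i$ for the unit vectors and $A_i$ for the columns of $A$. The pairing $\langle\cdot,\cdot\rangle$ is always bilinear, and td denotes transcendence degree.

For $f\in C^1(\mathbb R^n)$, we call $x$ *stationary* if

$$x_i\nabla_if(x)+\lambda q|x_i|^q=0,\qquad i=1,\dots,n.\tag{2.1}$$

Local minimizers are stationary. So are the P-stationary points of [1], that is, the fixed points of a proximal gradient step [1, Lemma 3.2].

We consider two classes of losses.

- *Piecewise linear-quadratic (PLQ) losses.* The domain of $f:\mathbb R^n\to(-\infty,\infty]$ is a finite union of closed polyhedra, and on each of them $f$ is a polynomial of degree at most two. Convexity is not required. Examples are $f_{cs}$, the hinge, squared hinge, Huber and absolute deviation losses, with or without polyhedral constraints.

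- *Network losses.* A finite directed acyclic graph has its own weight $x_i$ on each edge $i$. For sample $j$, each source node $v$ carries a given number $h_{vj}$. Every other node has preactivation $z_{vj}=\sum_{i=(v'\to v)}x_ih_{v'j}$ and activation $h_{vj}=\tanh z_{vj}$ or $(1+e^{-z_{vj}})^{-1}$. With an output node $o$, labels $b_j\in\{0,1\}$ and $\mu\ge0$,
$$f(x)=\tfrac1m\sum_j\big(\ln(1+e^{z_{oj}})-b_jz_{oj}\big)+\tfrac\mu2\|x\|^2.$$
The case without hidden nodes is $f_{lr}$.

For a network, let $z$ list all preactivations, and number the edges so that downstream edges come later. The activations and their derivatives are rational in $e^z$. Hence each preactivation is rational in $(x,e^z)$, and back-propagation gives

$$\nabla_if(x)=\mu x_i+r_i(x_{i+1},\dots,x_n,e^z),\tag{2.2}$$

where $r_i$ is a rational function whose denominator is positive on these arguments.

### 2.2 Definability and transcendence

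"Definable" means definable with parameters in the real exponential field. The function $(q,x)\mapsto F_q(x)$ is definable for both classes of losses. So are the properties of being stationary and of being a local minimizer.

The real exponential field is o-minimal [13] and has analytic cell decomposition [14]. Together with definable choice and uniform finiteness [15, Chapters 3 and 6], this gives the following facts.

**Proposition 2.1.**

1) Suppose a definable set $\mathcal D\subseteq(0,1)\times\mathbb R^N$ has an infinite projection to $(0,1)$. Then $\mathcal D$ contains the graph of an analytic map on an open interval. The graph can be chosen to lie inside or outside each of finitely many prescribed definable sets.

2) In a definable family of finite sets, the cardinalities are bounded.

Fix an open interval $I\subseteq(0,1)$. All function fields below lie in the field of quotients of real analytic functions on $I$, and $q$ also denotes the identity function on $I$.

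**Proposition 2.2** (Ax [10, Theorem 3]). Let $v_1,\dots,v_d$, with $d\ge1$, be analytic on $I$ and linearly independent over $\mathbb Q$ modulo constants. Then
$$\operatorname{td}\big(\mathbb R(v_1,\dots,v_d,e^{v_1},\dots,e^{v_d})/\mathbb R\big)\ge d+1.$$

### 2.3 Two finiteness lemmas

**Lemma 2.1.** Let $\Gamma\subseteq\mathbb R^k\times\mathbb R$ be semialgebraic with finite fibres over $\mathbb R^k$. If $(w,h):I\to\Gamma$ is analytic, then $h$ is algebraic over $\mathbb R(w)$.

*Proof.* Membership in $\Gamma$ is determined by the signs of finitely many polynomials $P$. Suppose $h$ is transcendental over $\mathbb R(w)$. Then, for each $P$, either all coefficients of $P(w,\cdot)$ vanish on $I$, or $P(w,h)$ is a nonzero analytic function. Choose $q_0$ at which none of these nonzero functions vanishes. All signs at $(w(q_0),t)$ are then constant for $t$ near $h(q_0)$. So the fibre over $w(q_0)$ is infinite, a contradiction. ∎

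The next system describes the critical points of $\frac12\|\xi\|^2+\sum_iw_i\ln|\ell_i(\xi)|$. Without the quadratic term, such functions are classical in the theory of hyperplane arrangements [16].

**Lemma 2.2.** Let $\ell_i(\xi)=\langle g_i,\xi\rangle+c_i$ be finitely many real affine functions on $\mathbb R^r$. For any numbers $w_i>0$, the system

$$\xi+\sum_i\frac{w_i}{\ell_i(\xi)}\,g_i=0\tag{2.3}$$

has finitely many solutions. Consequently, if analytic functions $\xi$ and $w_i>0$ satisfy (2.3) on $I$, then $\xi$ is algebraic over $\mathbb R(w)$.

*Proof.* Consider the complex algebraic set of all $(\xi,\tau)$ with
$$\tau_i\ell_i(\xi)=1\ \text{ for all } i,\qquad \xi+\sum_iw_i\tau_ig_i=0 .$$
A bounded complex algebraic set is finite, so suppose this set is unbounded. Since $\xi$ is linear in $\tau$, there is a sequence in the set along which $|\tau_i|\to\infty$ for $i$ in some $J\neq\emptyset$, while the other $\tau_i$ stay bounded. Thus $\ell_i(\xi)\to0$ for $i\in J$.

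Let $\Pi$ be the orthogonal projection onto $\operatorname{span}\{g_i:i\in J\}$, extended complex linearly. The vector $\Pi\xi$ is a linear function of $(\langle g_i,\xi\rangle)_{i\in J}$. It therefore converges to some $\bar\xi$ with $\ell_i(\bar\xi)=0$ for $i\in J$.

Put $\eta:=\Pi\xi-\bar\xi$. Then $\eta\to0$, $\Pi\eta=\eta$, and $\langle g_i,\eta\rangle=\ell_i(\xi)$ for $i\in J$. Pairing the second equation with $\eta$ gives
$$\langle\Pi\xi,\eta\rangle+\sum_{i\in J}w_i+\sum_{i\notin J}w_i\tau_i\langle g_i,\eta\rangle=0 .$$
In the limit $\sum_{i\in J}w_i=0$, which is impossible. The last claim follows by applying Lemma 2.1 to each coordinate of $\xi$. ∎

## 3 Analysis of Moving Magnitudes

Let $y_1,\dots,y_s$ be pairwise distinct positive analytic functions on $I$, and put $u_k:=\ln y_k$. Let $z=(z_1,\dots,z_p)$ be further analytic functions, where $p=0$ is allowed. Define

$$\mathbb K:=\mathbb R(q,y,y^q,z,e^z),\qquad \mathcal Z:=\mathbb R+\sum_j\mathbb Qz_j,\qquad\mathcal U:=\sum_k\mathbb Qu_k,$$

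and the $\mathbb K$-vector space
$$\mathcal N:=\{c\in\mathbb K^s:\langle c,u\rangle\in\mathbb K\}.$$

In Section 4, optimality will supply one or both of the following conditions.

**(A)** $\mathbb K$ is algebraic over $\mathbb R(q,y^q,e^z)$.

**(B)** All $z_j$ and all $qy_k^q$ belong to $\mathbb K_0:=\mathbb R(y,e^z)$.

### 3.1 A dimension count

The next lemma applies with $\theta=q$ under (A), and with $\theta=1$ under (B).

**Lemma 3.1.** Let $\theta\in\{1,q\}$, and suppose $\mathbb K$ is algebraic over $\mathbb R(q,y^\theta,e^z)$.

1) The function $q$ is transcendental over $\mathbb R(y^\theta,e^z)$. If no two of $v_1,\dots,v_r\in\mathcal Z+\theta\,\mathcal U$ differ by a constant, then $e^{v_1},\dots,e^{v_r}$ are linearly independent over $\mathbb R(q)$.

2) The space $\mathcal N$ has a basis of vectors $\alpha^l+q\beta^l$ with $\alpha^l,\beta^l\in\mathbb Q^s$ and $\zeta_l:=\langle\alpha^l+q\beta^l,u\rangle\in\mathcal Z$. Every $c\in\mathcal N\cap\mathbb Q^s$ satisfies

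$$c=\sum_l\rho_l(q)(\alpha^l+q\beta^l),\qquad\langle c,u\rangle=\sum_l\rho_l(q)\zeta_l,\tag{3.1}$$

with $\rho_l\in\mathbb Q(q)$. The $\rho_l$ have no pole at $0$ if $\theta=q$, and they vanish at $\infty$ if $\theta=1$.

*Proof.* Put
$$d:=\dim_{\mathbb Q}(\mathcal Z+\mathcal U+q\,\mathcal U)/\mathbb R,\qquad d_\theta:=\dim_{\mathbb Q}(\mathcal Z+\theta\,\mathcal U)/\mathbb R .$$
The linear map
$$\mathbb Q^s\to(\mathcal Z+\mathcal U+q\,\mathcal U)/(\mathcal Z+\theta\,\mathcal U),\qquad c\mapsto(q/\theta)\langle c,u\rangle,$$
is onto, so its kernel has dimension $h:=s-d+d_\theta$. Take a basis of the kernel, and call it $(\alpha^l)$ if $\theta=q$ and $(\beta^l)$ if $\theta=1$. By the definition of the kernel, the other vector of each pair can be chosen in $\mathbb Q^s$ so that $\zeta_l\in\mathcal Z$. Hence $\alpha^l+q\beta^l\in\mathcal N$.

The matrix with columns $\alpha^l+q\beta^l$ has an $h\times h$ minor $\Delta\in\mathbb Q[q]$ such that $\Delta(0)\ne0$ if $\theta=q$, and $\deg\Delta=h$ if $\theta=1$. Its columns are therefore independent, and

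$$\operatorname{td}(\mathbb K(u)/\mathbb K)\le s-\dim\mathcal N\le s-h=d-d_\theta.\tag{3.2}$$

Next choose a basis $\bar v_1,\dots,\bar v_{d_\theta}$ of $(\mathcal Z+\theta\,\mathcal U)/\mathbb R$ among the $z_j$ and $\theta u_k$. By hypothesis $\mathbb K$ is algebraic over $\mathbb R(q,e^{\bar v})$, so

$$\operatorname{td}(\mathbb K/\mathbb R)\le1+d_\theta.\tag{3.3}$$

The field $\mathbb K(u)$ contains all $z_j$, $u_k$, $qu_k$ and their exponentials. Proposition 2.2 gives $\operatorname{td}(\mathbb K(u)/\mathbb R)\ge d+1$. This also holds if $d=0$, because $q\in\mathbb K$. Thus equality holds throughout (3.2) and (3.3).

Equality in (3.3) means that $q,e^{\bar v_1},\dots,e^{\bar v_{d_\theta}}$ are algebraically independent. The functions $e^{v_i}$ are nonzero constant multiples of distinct monomials in $e^{\bar v}$ with rational exponents. This proves 1).

Equality in (3.2) gives $\dim\mathcal N=h$, so our vectors form a basis. By Cramer's rule, each $\rho_l$ is a polynomial of degree at most $h-1$ divided by $\Delta$. This proves 2). ∎

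### 3.2 Separation of magnitudes

**Lemma 3.2.** Under (B), no $\mathbf e_k$ belongs to $\mathcal N$, and $1,y_1,\dots,y_s$ are linearly independent over $\mathbb R$.

*Proof.* Apply Lemma 3.1 with $\theta=1$. Then $q$ is transcendental over $\mathbb K_0$, and $\mathcal Z\subseteq\mathbb K_0$. After scaling the basis, we may assume $\alpha^l,\beta^l\in\mathbb Z^s$ and $\zeta_l\in\mathbb R+\sum_j\mathbb Zz_j$. Exponentiating the definition of $\zeta_l$ gives
$$q^{\sum_k\beta^l_k}=e^{-\zeta_l}\prod_ky_k^{\alpha_k^l}\,(qy_k^q)^{\beta_k^l}\in\mathbb K_0 .$$
Hence the entries of each $\beta^l$ sum to zero.

The first equation in (3.1) is an identity of rational functions. Letting $q\to\infty$ in it shows that every $c\in\mathcal N\cap\mathbb Q^s$ is a linear combination of the $\beta^l$. Its entries thus sum to zero, so $\mathbf e_k\notin\mathcal N$. In particular, no $u_k$ is constant.

Suppose $u_k-u_{k'}=\kappa\in\mathbb R$ with $k\ne k'$. Then $\mathbf e_k-\mathbf e_{k'}\in\mathcal N$, and $\kappa=\sum_l\rho_l(q)\zeta_l$ in the rational function field $\mathbb K_0(q)$. The right side vanishes at $\infty$. So $\kappa=0$, contradicting $y_k\ne y_{k'}$.

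Thus no two of $0,u_1,\dots,u_s$ differ by a constant, and Lemma 3.1 1) finishes the proof. ∎

**Lemma 3.3.** Suppose (A) holds and, for some integers $\delta_k$,

$$\sum_k\delta_k\,y_k^q\ln y_k=0\quad\text{on }I.\tag{3.4}$$

1) If $p=0$, then $\delta_k=0$ for every $k$ with $y_k\not\equiv1$.

2) If (B) holds, then $\delta_k=0$ for every $k$.

*Proof.* Let $\mathbb E:=\mathbb R$ in case 1) and $\mathbb E:=\mathbb K_0$ in case 2). In both cases $\mathcal Z\subseteq\mathbb E$ and $q$ is transcendental over $\mathbb E$. We use Lemma 3.1 with $\theta=q$.

Suppose $qu_k-qu_{k'}=\kappa\in\mathbb R$ with $k\ne k'$. Then $\mathbf e_k-\mathbf e_{k'}\in\mathcal N$, and $\kappa/q=\sum_l\rho_l(q)\zeta_l$ in $\mathbb E(q)$. The right side has no pole at $0$. So $\kappa=0$, contradicting $y_k\ne y_{k'}$. Lemma 3.1 1) now shows that

$$y_1^q,\dots,y_s^q\ \text{ are linearly independent over }\mathbb R(q).\tag{3.5}$$

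Since $\mathcal N$ has a basis in $\mathbb Q(q)^s$, it is cut out by equations $\langle\eta,c\rangle=0$ with $\eta\in\mathbb Q(q)^s$. By (3.4), the vector $(\delta_ky_k^q)_k$ lies in $\mathcal N$. For each such $\eta$ we get $\sum_k\eta_k\delta_ky_k^q=0$, and hence $\eta_k\delta_k=0$ for all $k$ by (3.5). Therefore
$$\delta_k\ne0\ \Longrightarrow\ \mathbf e_k\in\mathcal N .$$

In case 2), Lemma 3.2 gives the conclusion. In case 1), (3.1) shows that $\delta_ku_k\in\mathbb R(q)$ for every $k$. Then (3.4) and (3.5) force $\delta_ku_k=0$. ∎

## 4 Ties and Uniqueness

### 4.1 Rigidity of ties

**Theorem 4.1 (Rigidity).** Let $f$ be a PLQ loss or a network loss, and let $\lambda>0$. There is a finite set $\mathcal Q\subset(0,1)$ such that the following statements hold whenever $q\in(0,1)\setminus\mathcal Q$ and $F_q(x)=F_q(x')<\infty$.

1) If $x$ and $x'$ are local minimizers, then $\nu_t(x)=\nu_t(x')$ for all $t\notin\{0,1\}$.

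2) If moreover $f\in C^1(\mathbb R^n)$, then $x'$ is a signed permutation of $x$. In particular, the two points have the same sparsity, penalty and loss.

3) If $f$ is a network loss or a convex $C^1$ PLQ loss, then the conclusion of 2) holds for all stationary points $x$ and $x'$.

The cardinality of $\mathcal Q$ is bounded in terms of the format of $f$ alone. The format consists of $n$ and the numbers of polyhedra and inequalities, or of the graph and $m$.

*Proof.* Let $\mathcal Q$ be the set of exponents at which an applicable statement fails. For a given format, these sets form a definable family indexed by the data and $\lambda$. By Proposition 2.1 2), it suffices to prove that $\mathcal Q$ is finite.

Suppose not. Then there are analytic maps $x,x':I\to\mathbb R^n$, with constant signs, that violate one fixed statement at every $q\in I$. Let $y_1,\dots,y_s$ be the distinct nonzero functions among the $|x_i|$ and $|x_i'|$. Let $\delta_k$ be the number of occurrences of $y_k$ in $x$ minus the number in $x'$.

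Put $S:=\operatorname{supp}(x)$ and $w_i:=\lambda q|x_i|^q$ for $i\in S$. We verify the hypotheses of Lemma 3.3. Each argument is written for $x$ and applies equally to $x'$.

*Step 1: (A) holds for local minimizers of PLQ losses, with $p=0$.* Intersect each polyhedron with $\{x_i=0:i\notin S\}$. The resulting polyhedra have finitely many faces. We may thus assume that $x(q)$ stays in the relative interior of one face, on which $f$ equals a polynomial $\varphi$ of degree at most two. If this face is a point, then $x$ is constant and there is nothing to check.

Otherwise, parametrize the affine hull of the face injectively by $x_i=\ell_i(\xi)$, $i\in S$. Near $x(q)$ the penalty is smooth in $\xi$ and has a negative definite Hessian. Local minimality forces the Hessian of $\varphi$ in $\xi$ to be positive definite. After an affine change of $\xi$, we have $\varphi=\frac12\|\xi\|^2+\text{const}$.

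The first-order condition on the face is now exactly (2.3). By Lemma 2.2, $\xi$ is algebraic over $\mathbb R(w)\subseteq\mathbb R(q,y^q)$, and hence so is $x$.

*Step 2: (B) holds for $C^1$ PLQ losses.* The full-dimensional polyhedra cover $\mathbb R^n$, and $\nabla f$ is affine on each of them. So we may assume $\nabla f(x)=Hx+c$ on $I$, with constant $H$ and $c$. Then (2.1) gives $w_i\in\mathbb R(y)$.

*Step 3: (A) holds for stationary points of convex $C^1$ PLQ losses.* In this case the matrix of Step 2 factors as $H=G^\top G$. Let $g_i$ be the columns of $G$, and put $\xi:=Gx$ and $\ell_i(\xi):=\langle g_i,\xi\rangle+c_i$. By (2.1), $x_i=-w_i/\ell_i(\xi)$ for $i\in S$. Substituting this into $\xi=\sum_{i\in S}x_ig_i$ gives (2.3). So $\xi$ and $x$ are again algebraic over $\mathbb R(w)$.

*Step 4: (A) and (B) hold for stationary points of network losses.* Let $z$ list the preactivations along both $x$ and $x'$. They lie in $\mathbb R(y,e^z)$. For $i\in S$, equations (2.1) and (2.2) give
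$$\mu x_i^2+r_i(x_{i+1},\dots,x_n,e^z)\,x_i+w_i=0 .$$
This proves (B). As a polynomial equation for $x_i$ it is nontrivial, because $w_i\ne0$. Downward induction on $i$ shows that every $x_i$ is algebraic over $\mathbb R(w,e^z)$. This proves (A).

*Step 5: differentiating the tie.* In each case, the first-order condition annihilates $dx/dq$. Therefore
$$\frac d{dq}F_q(x(q))=\lambda\sum_{i\in S}|x_i|^q\ln|x_i| .$$
Differentiating $F_q(x(q))=F_q(x'(q))$ thus gives (3.4).

If $f\in C^1$, Lemma 3.3 2) shows that all $\delta_k$ vanish. For a general PLQ loss, Lemma 3.3 1) shows that $\delta_k=0$ unless $y_k\equiv1$. In either case the statement assumed to fail is true, a contradiction. ∎

**Remark 4.1.** There are only countably many instances with rational data and rational $\lambda$. Hence every exponent outside one countable set works for all of them simultaneously.

### 4.2 Least squares and logistic regression

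For these two losses we can say which coordinates a signed permutation may match. For $f_{cs}$ and $t>0$, define the merged column
$$\bar a_t(x):=\sum_{i:\,|x_i|=t}\operatorname{sgn}(x_i)A_i .$$

**Lemma 4.1.** Let $f$ be $f_{cs}$ or $f_{lr}$, and let $\lambda>0$. The following holds for all but finitely many $q$. Suppose $x$ and $x'$ are stationary, possibly equal, and $|x_i|=|x'_j|\ne0$. Put $\sigma:=\operatorname{sgn}(x_i)$ and $\sigma':=\operatorname{sgn}(x_j')$. Then

$$\sigma\nabla_if(0)=\sigma'\nabla_jf(0).\tag{4.1}$$

For $f_{cs}$, we also have

$$\sigma\langle A_i,\bar a_t(x)\rangle=\sigma'\langle A_j,\bar a_t(x')\rangle\quad\text{for all }t>0.\tag{4.2}$$

*Proof.* Otherwise there is an analytic family of violations with fixed $i$, $j$ and fixed signs. Define $y$ and $z$ as in the preceding proof, so that (B) holds. Shrink $I$ so that the values $y_k(q)$ are distinct at every $q\in I$. By (2.1),

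$$\sigma\nabla_if(x)=-\lambda q|x_i|^{q-1}=\sigma'\nabla_jf(x').\tag{4.3}$$

For $f_{cs}$, the left side is
$$\sigma\nabla_if(0)+\sum_k\sigma\langle A_i,\bar a_{y_k}(x)\rangle\,y_k ,$$
with coefficients that are constant on $I$. The right side has the same form. Since $1,y_1,\dots,y_s$ are linearly independent by Lemma 3.2, comparing coefficients gives (4.1) and (4.2).

For $f_{lr}$, the terms containing $\mu$ cancel in (4.3). Move everything to one side and multiply by $\prod_l(1+e^{z_l})$. This gives a polynomial identity $P(e^z)=0$, where $P(1,\dots,1)$ is a positive multiple of $\sigma\nabla_if(0)-\sigma'\nabla_jf(0)$.

Each monomial of $P(e^z)$ has the form $e^v$, where $v\in\mathcal Z$ is a real linear combination of the $y_k$. By Lemma 3.2, two such functions $v$ that differ by a constant are equal. By Lemma 3.1 1), the coefficients belonging to each $v$ sum to zero. Hence $P(1,\dots,1)=0$, which is (4.1). Both cases contradict the choice of the family. ∎

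**Theorem 4.2 (Uniqueness).** Let $f$ be $f_{cs}$ or $f_{lr}$, and suppose $|\nabla_1f(0)|,\dots,|\nabla_nf(0)|$ are pairwise distinct. For each $\lambda>0$ and all but finitely many $q$, different stationary points have different values of $F_q$. In particular, (1.1) has exactly one global minimizer.

*Proof.* Exclude the exponents of Theorem 4.1 and Lemma 4.1, and let $x$ and $x'$ be tied stationary points. They are signed permutations of one another. By (4.1), $|x_i|=|x_j'|\ne0$ implies $i=j$. So $|x_i|=|x_i'|$ for all $i$. Convexity of $f$ and (2.1) now give
$$0\le\langle\nabla f(x)-\nabla f(x'),x-x'\rangle=-\lambda q\sum_{i\in\operatorname{supp}(x)}|x_i|^{q-2}(x_i-x_i')^2 .$$
Thus $x=x'$. A global minimizer exists because $F_q$ is continuous and coercive. ∎

For $f_{cs}$, the hypothesis says only that the entries of $A^\top b$ have distinct magnitudes. No rank or incoherence condition is involved.

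We can also describe the ties when this hypothesis fails. Let $t_1>\dots>t_r$ be the distinct nonzero magnitudes of $x$. The *profile* of $x$ is the array
$$\Big(\nu_{t_k}(x),\ \langle\bar a_{t_k}(x),b\rangle,\ \langle\bar a_{t_k}(x),\bar a_{t_l}(x)\rangle\Big)_{k,l\le r}.$$
It depends on $x$ only through its signs and the ordering of its magnitudes.

**Theorem 4.3 (Classification).** Let $f=f_{cs}$ and $\lambda>0$. For all but finitely many $q$, two local minimizers tie if and only if they have the same profile.

*Proof.* Exclude the same exponents as before. Tied local minimizers have the same magnitudes with the same multiplicities. Summing (4.1) and (4.2) over the coordinates of each magnitude shows that their profiles agree.

Conversely, the profile determines the function
$$\Phi(\tau):=\tfrac12\Big\|\sum_k\tau_k\bar a_{t_k}(x)-b\Big\|^2+\lambda\sum_k\nu_{t_k}(x)\,\tau_k^q,\qquad\tau\in(0,\infty)^r .$$
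If $x$ is a local minimizer of $F_q$, then $(t_1,\dots,t_r)$ is a local minimizer of $\Phi$ with value $F_q(x)$.

It remains to see that $\Phi$ has at most one local minimizer, for which we use the convexity idea of [4, Corollary 3.3]. Along a segment joining two different local minimizers, the second derivative of $\Phi$ is strictly concave, since $t\mapsto t^{q-2}$ is strictly convex. It is nonnegative at both ends, hence positive between them. So the first derivative cannot vanish at both ends. ∎

**Remark 4.2.** By (4.2) with $x'=x$, the classes of equal magnitude form an equitable partition of the signed Gram matrix on the support. Tied minimizers have such partitions with the same parameters. For graphs, this relation is fractional isomorphism [17].

### 4.3 Application to proximal semismooth Newton pursuit

The algorithms PSNP and PCSNP of [1] combine a proximal gradient step with a Newton step on the resulting support. We use the following facts from [1, Lemmas 4.2 and 4.3]. Suppose $f$ is bounded below, $\nabla f$ is locally Lipschitz, and the constant proximal step is sufficiently small. Then $F_q(x^k)$ is nonincreasing, $x^{k+1}-x^k\to0$, and every accumulation point is P-stationary.

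Convergence of the whole sequence is proved in [1, Theorem 4.1] under a second-order sufficient condition. Rigidity can replace that condition.

**Corollary 4.1.** Let $f$ be a network loss, or a convex $C^1$ PLQ loss that is bounded below. If $q\notin\mathcal Q$ and the step is chosen as above, then the iterates of PSNP and PCSNP converge to a P-stationary point.

*Proof.* The iterates are bounded because $F_q$ is coercive. Their accumulation points are stationary and tied, so they form a finite set by Theorem 4.1 3). This set is connected because $x^{k+1}-x^k\to0$. Hence it is a single point. ∎

### 4.4 Some examples

Theorem 4.1 covers the CS, logistic and SVM losses of [1]. It is false for the fourth loss.

**Example 4.1 (Quadratic CS).** Let $M\in\mathbb R^{6\times3}$ be block diagonal, with all-ones blocks of sizes $4\times1$ and $2\times2$. For $x=(u;v)\in\mathbb R^6\times\mathbb R^3$, put $f(x):=\|uv^\top-M\|_F^2/72$. This is an instance of $f_{qcs}$ with $m=18$. Suppose $\Lambda:=72\lambda\le1/16$. We claim that, *for every $q\in(0,1)$, there are global minimizers with five and with four nonzero entries.*

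We have $\|uv^\top\|_q^q=\|u\|_q^q\|v\|_q^q$, with the matrix norm taken entrywise. Optimizing over the scaling $(cu,v/c)$ therefore reduces (1.1) to minimizing
$$\Psi(X):=\|X-M\|_F^2+2\Lambda\big(\|X\|_q^q\big)^{1/2}\quad\text{subject to }\operatorname{rank}X\le1 .$$

Given $X=uv^\top$, let $y,y'\in\mathbb R^4$ list its two diagonal blocks. Let $\tilde X$ have first block $y+y'$ and zeros elsewhere. Then $\langle M,\tilde X\rangle=\langle M,X\rangle$ and $\|\tilde X\|_q^q\le\|X\|_q^q$. By the Cauchy–Schwarz inequality,
$$\|\tilde X\|_F\le\|y\|+\|y'\|\le\|u\|\|v\|=\|X\|_F .$$
So $\Psi(\tilde X)\le\Psi(X)$, and some minimizer is supported on the first block.

The entries $y$ of that block minimize $\|y-\mathbf 1\|^2+2\Lambda(\|y\|_q^q)^{1/2}$. Comparison with $y=\mathbf 1$ gives $\|y-\mathbf 1\|^2\le4\Lambda\le1/4$, so all $y_i\ge1/2$. Each $y_i$ then solves
$$2(t-1)+\gamma qt^{q-1}=0,\qquad \gamma:=\Lambda(\|y\|_q^q)^{-1/2}\le\Lambda .$$
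On $t\ge1/2$ the left side has derivative at least $2-\gamma>0$. Hence $y=t\mathbf 1$ for some $t$.

Placing the same four entries in the $2\times2$ block gives another rank-one matrix with the same value of $\Psi$. The factors of the two matrices have $4+1$ and $2+2$ nonzero entries, as claimed.

**Example 4.2 (Varying $\lambda$ is not enough).** Fix $q_0\in(0,1)$ and put $\kappa:=2^{-1/q_0}$. Take
$$A=\begin{pmatrix}1&0&\kappa\\0&1&\kappa\end{pmatrix},\qquad b=\begin{pmatrix}1\\1\end{pmatrix}.$$
At $q=q_0$, replacing $x$ by $(x_1+\kappa x_3,\,x_2+\kappa x_3,\,0)$ preserves $Ax$ and does not increase the penalty.

Let $t$ minimize $\frac12(t-1)^2+\lambda|t|^{q_0}$. For every $\lambda<1/2$ we have $t\ne0$, and both $(t,t,0)$ and $(0,0,t/\kappa)$ are global minimizers. Thus any prescribed exponent can be exceptional for a whole interval of $\lambda$.

**Example 4.3 (Magnitude one).** For $n=1$ and $f(x)=\lambda|x-1|$, both $0$ and $1$ are global minimizers for every $q$. So the exception in Theorem 4.1 1) is necessary.

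**Example 4.4 (A tie without a symmetry).** Let $W$ be the adjacency matrix of the disjoint union of a hexagon and two triangles. Choose $A$ and $b$ with $A^\top A=3I+W\succeq I$ and $A^\top b=5\cdot\mathbf 1$, and let $\lambda\le1/2$.

For every $q$, the equation $5t-5+\lambda qt^{q-1}=0$ has a root $t\in(1/2,1)$. Let $x$ equal $t$ on the hexagon, let $x'$ equal $t$ on the two triangles, and let both vanish elsewhere. These points are stationary and tied.

Their Hessians on the support are at least $(1-\lambda q(1-q)t^{q-2})I\succeq\frac12I$, so both are local minimizers [4, Theorem 3.2]. No signed permutation that preserves $f$ maps $x$ to $x'$, because a hexagon is not isomorphic to two triangles. Hence equality of profiles in Theorem 4.3 cannot be replaced by a symmetry of the data.

## 5 Conclusion

For continuously differentiable piecewise linear-quadratic losses and for network losses, only signed permutations can tie once finitely many exponents are excluded. For least squares and logistic regression, a test on $\nabla f(0)$ removes these ties as well. The argument bounds the number of exceptional exponents but does not locate them. Example 4.2 shows that no fixed choice, including $q=1/2$ or $q=2/3$, works for all real data.
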